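\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\RR{{\mathbb R}}
\def\AR{{\mathbb A}}
\def\BR{{\mathbb B}}
\def\eps{\varepsilon}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Global stabilization with prescribed local behavior:\\
the planar case and an obstruction in higher dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a smooth input affine system whose linearization is stabilizable and which is globally stabilized by a continuous feedback vanishing at the origin.
We ask whether a given stabilizing linear gain is always the first order approximation of a globally stabilizing static feedback.
We prove that this holds for all such systems of dimension $n$ if and only if $n\le 2$.
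For every $n\ge3$ we construct a polynomial multi-input system, with an input matrix of nonconstant rank, which has a controllable linearization and a continuous global stabilizer, but no locally Lipschitz one.
In every dimension we show that the problem is solvable exactly when some $C^2$ control Lyapunov function with the small control property has convex small sublevel sets.
The same condition decides whether an LQ controller extends to a globally inverse optimal one.
\end{abstract}

\section{Introduction}

Two kinds of tools are available for stabilizing an equilibrium of a nonlinear system.
Global ones, such as backstepping and forwarding, produce a control Lyapunov function and with it a feedback \cite{Artstein,Sontag}, but say little about performance.
Local ones, such as LQ design, give a good gain for the linearization, but only near the equilibrium.
One would like a single feedback that does both jobs.

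This is known to be possible for strict feedback systems \cite{Pan}, for classes of feedforward systems \cite{BAPH} and for feedback linearizable systems \cite{Bongard}.
It is also possible when a local and a global control Lyapunov function share a control on a transition region \cite{AP,GBC}.
Benachour, Stein Shiromoto and Andrieu \cite{BSA} state the general problem, reformulate it with control Lyapunov functions and relate it to inverse optimality.
Their existence results need a triangular structure or a set of matrix inequalities.
This leaves a basic question: is any such hypothesis needed, or do global stabilizability and a stabilizable linearization suffice?

A neighboring problem is the uniting of two given controllers \cite{TK}.
Prieur and Praly \cite{PP,Prieur} found a topological obstruction to doing so by continuous static feedback, and got around it with hybrid or time-varying laws.
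Their obstruction bears on a given pair of feedbacks, both of which must be kept.
Here the local controller stabilizes the linearization, and the feedback away from the origin is free.
The classical obstructions to regular stabilization \cite{Brockett,Coron}, and the examples that require a non-Lipschitz feedback \cite{Kawski}, are local and disappear when the linearization is stabilizable.

We show that the answer depends on the dimension.
Section~\ref{sec:problem} states the problem and the standing assumption.
Section~\ref{sec:obstruction} contains the main result: in each dimension $n\ge3$, a polynomial multi-input system which is stabilized locally by a linear feedback and globally by a continuous one, while every locally Lipschitz local stabilizer creates two other equilibria.
In Section~\ref{sec:sufficient} we characterize solvability by a convexity property, and we prove that the standing assumption suffices when $n\le2$.
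Section~\ref{sec:optimal} draws the consequences for locally optimal control.

\section{Stabilization with prescribed local behavior}\label{sec:problem}

We consider the system
\begin{equation}\label{eq:sys}
\dot x=a(x)+b(x)u\ ,\qquad x\in\RR^n,\ u\in\RR^p,
\end{equation}
with $a$ and $b$ smooth (that is, $C^\infty$) and $a(0)=0$.
Set $\AR=\frac{\partial a}{\partial x}(0)$ and $\BR=b(0)$.
A gain $K_o$ is \emph{stabilizing} if $\AR+\BR K_o$ is Hurwitz.
The problem of \cite{BSA} is the following.

\medskip\noindent
\textbf{Global stabilization with prescribed local behavior.}
Given a stabilizing gain $K_o$, find a locally Lipschitz map $\alpha_o:\RR^n\to\RR^p$ with $\alpha_o(x)=K_ox+o(|x|)$ such that $u=\alpha_o(x)$ makes the origin of \eqref{eq:sys} globally asymptotically stable.
\medskip

A \emph{control Lyapunov function} (CLF) is a $C^1$, proper, positive definite function $V$ such that, for $x\ne0$,
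\begin{equation}\label{eq:artstein}
L_bV(x)=0\ \Rightarrow\ L_aV(x)<0\ .
\end{equation}
It has the \emph{small control property} if $L_aV+L_bVu<0$ can be achieved with $u\to0$ as $x\to0$.
In that case there is a continuous $\alpha_\infty$, smooth off the origin, with $\alpha_\infty(0)=0$ and $L_aV+L_bV\alpha_\infty<0$ for $x\ne0$ \cite{Artstein,Sontag}.
Conversely, a continuous global stabilizer vanishing at the origin yields a smooth CLF with the small control property \cite{Kurzweil}.
Hence the following is necessary for the problem to have a solution.

\begin{assumption}\label{ass}
The pair $(\AR,\BR)$ is stabilizable, and \eqref{eq:sys} has a smooth CLF with the small control property.
\end{assumption}

We write $\deg(F,D)$ for the Brouwer degree at $0$ of a continuous field $F$ on a bounded open set $D$.
Besides its elementary properties we use two classical facts.
\begin{itemize}
\item[(D1)] An asymptotically stable equilibrium in $\RR^n$ has index $(-1)^n$ \cite[\S52]{KZ}.
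\item[(D2)] If $D$ is connected, $F$ is smooth and nonzero on $\partial D$, and $\deg(F,D)=0$, then a smooth change of $F$ on a compact subset of $D$ removes all its zeros in $D$ (Hopf's theorem, see \cite[Chapter 5]{Hirsch}).
\end{itemize}

\section{An obstruction in dimension three and higher}\label{sec:obstruction}

\begin{theorem}[Counterexample]\label{thm:main}
For every $n\ge3$ there is a system \eqref{eq:sys}, with $a$ and $b$ polynomial and $p=1+n(n-1)/2$, having the following properties.
\begin{enumerate}
\item Its linearization is a chain of $n$ integrators driven by one of the inputs. In particular $(\AR,\BR)$ is controllable.
\item Assumption~\ref{ass} holds. So the system is globally stabilized by a continuous feedback which vanishes at the origin and is smooth elsewhere.
\item Let $\alpha$ be a continuous feedback for which the origin is locally asymptotically stable. Suppose that $\alpha$ is Lipschitz near $0$, or that the closed-loop field is differentiable at $0$ with a Hurwitz Jacobian. Then the closed loop has an equilibrium in each half ball $\{|x|<1,\ \pm x_1>0\}$.
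\end{enumerate}
Consequently the system has no locally Lipschitz global stabilizer, and the problem of Section~\ref{sec:problem} has no solution, whatever the gain $K_o$.
\end{theorem}

The proof occupies this section.
For a bilinear system we split the index of a closed-loop field into two integers, one for each half space.
Both vanish for Lipschitz stabilizers.
We then build a CLF for which they are $1$ and $-1$, and finally we freeze the corresponding behavior on the unit sphere.

\subsection{Two half-space indices}

Consider the system $\dot x=\Phi(x,w)$, with inputs $w_0$ and $w_{ij}$, given by
\begin{equation}\label{eq:model}
\dot x_i=x_{i+1}+\sum_{j=1}^{i}w_{ij}x_j\quad(1\le i\le n-1)\ ,\qquad \dot x_n=w_0\ .
\end{equation}
For $x\ne0$, let $m=m(x)$ be the position of the first nonzero coordinate of $x$.
The velocities available at $x$ are the vectors $F$ with $F_i=x_{i+1}$ for all $i<m$.
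Call a continuous field \emph{admissible} if it satisfies these equalities at each nonzero point of its domain.
Admissible fields form a convex set.
They do not vanish on $\{x_1=0\}\setminus\{0\}$, since $F_{m-1}=x_m$ there.

The linear field $F_*(x)=(x_2,\dots,x_n,-x_1)$ is admissible and has index $(-1)^n$.
Let $D$ be a bounded open neighborhood of $0$, and let $F$ be admissible and nonzero on $\partial D$.
By Tietze's theorem, applied to each $F_i-x_{i+1}$ and to $F_n$, the restriction of $F$ to $\partial D$ has an admissible extension $\widetilde F$ to $\overline D$.
We may take it equal to $F_*$ on a small ball $\{|x|\le r\}$. Define
\[
\iota^\pm(F,D)=\deg\big(\widetilde F,\ \{x\in D:\ \pm x_1>0,\ |x|>r\}\big)\ .
\]
Convexity and excision show that these integers do not depend on $\widetilde F$ or $r$.
The properties of the degree give the following.
\begin{itemize}
\item[(I1)] $\iota^\pm$ is invariant under admissible homotopies without zeros on $\partial D$.
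\item[(I2)] If $0\in D_0$, $\overline{D_0}\subset D_1$, and $F$ is admissible on $\overline{D_1}\setminus D_0$ and nonzero on both boundaries, then
\[
\iota^\pm(F,D_1)-\iota^\pm(F,D_0)=\deg\big(F,(D_1\setminus\overline{D_0})\cap\{\pm x_1>0\}\big)\ .
\]
\item[(I3)] $\iota^+(F,D)+\iota^-(F,D)=\deg(F,D)-(-1)^n$.
\item[(I4)] If $F$ is odd and $D=-D$, then $\iota^+=\iota^-$, because $\widetilde F$ can be taken odd.
\end{itemize}

\begin{lemma}\label{lem:lip}
Let $w$ be a continuous feedback such that the origin is locally asymptotically stable for $F(x)=\Phi(x,w(x))$.
Suppose that $w$ is Lipschitz near $0$, or that $F$ is differentiable at $0$ with a Hurwitz Jacobian $J$.
Then $\iota^\pm(F,D)=0$ for all small balls $D$ centered at $0$.
\end{lemma}

\begin{proof}
In the second case, $x\mapsto Jx$ is the closed loop of \eqref{eq:model} with constant $w_{ij}$ and linear $w_0$, and the segment from $F(x)$ to $Jx$ avoids $0$ on small spheres.
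So it is enough to treat the first case.

The map $x\mapsto(x_1,F_1,\dots,F_{n-1})$ is the sum of a unipotent linear map and a map whose Lipschitz constant on $\{|x|\le r\}$ is $O(r)$.
It is therefore a local homeomorphism.
Hence, near $0$, the set $\{F_1=\dots=F_{n-1}=0\}$ is a continuous curve $\gamma(t)$ parametrized by $t=x_1$.
Let $g(t)=F_n(\gamma(t))$.
The equilibrium is isolated, so $g(t)\ne0$ for small $t\ne0$.

Deform $F_n$ linearly to $g(x_1)$, and then the $w_{ij}$ linearly to $0$.
Both homotopies are admissible, and the origin remains their only zero nearby.
For the first, this is because $F_n$ does not change on $\gamma$.
For the second, a zero must have $x_1=0$.
We arrive at the field $(x_2,\dots,x_n,g(x_1))$, whose index is $(-1)^n$ by (D1).
This forces $tg(t)<0$ for $t\ne0$, since the other sign patterns give $0$ or $-(-1)^n$.
A last linear homotopy leads to $F_*$, for which $\iota^\pm=0$.
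\end{proof}

For system \eqref{eq:model}, condition \eqref{eq:artstein} at $x\ne0$ reads, with $m=m(x)$,
\begin{equation}\label{eq:C}
\partial_mV=\dots=\partial_nV=0\quad\Rightarrow\quad m\ge2\ \text{ and }\ x_m\,\partial_{m-1}V<0\ .
\end{equation}
Let $V$ be a CLF with the small control property, and let $F$ be admissible with $dV\cdot F<0$ on $\partial D$.
By (I1) and (I2), $\iota^\pm(F,D)$ depends only on $V$, and we denote it by $\iota^\pm(V)$.
By (I3) and (D1),
\begin{equation}\label{eq:sum}
\iota^+(V)+\iota^-(V)=0\ .
\end{equation}
If $V$ is even, we may replace $F$ by its odd part, and then (I4) gives $\iota^\pm(V)=0$.

\subsection{A control Lyapunov function with nonzero indices}

We work in auxiliary coordinates $\xi\in\RR^n$.
The function we build has a narrow valley along a surface $\xi_1=\kappa(y)$, where $y=(\xi_2,\xi_3)$.
The valley meets the hyperplane $\xi_1=0$ in two curves.
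Along these curves we shall meet \eqref{eq:C} by letting the slope of the valley floor make a full turn and come back.
This motion can be obtained by twisting forward from the angle $0$, or backward from the angle $2\pi$.
Using one way on each curve produces the nonzero indices.

Write $y=e^s(\cos\theta,\sin\theta)$ for $y\ne0$, and set
\[
\phi(s)=\tfrac{3\pi}{4}-\pi\cos s\ ,\qquad
\rho(s)=\exp(s-4\cos s-\sin s\cos s)\ ,
\]
\[
\psi=\theta-\phi(s)\ ,\qquad \kappa(y)=\rho(s)\cos\psi\ ,\qquad \Lambda=e^{2\pi}.
\]
The function $\kappa$ is odd, and $\kappa(\Lambda y)=\Lambda\kappa(y)$.
Its zero set consists of the curves $\Gamma_\pm=\{\psi=\pm\pi/2\}$.
The subscripts $s$ and $\psi$ denote derivatives in the coordinates $(s,\psi)$, while $\partial_i=\partial/\partial\xi_i$.

\begin{lemma}\label{lem:kappa}
On $\RR^2\setminus\{0\}$ we have
\begin{align}
d\kappa=0\ &\Rightarrow\ \xi_2\,\kappa>0\ ,\label{eq:K1}\\
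\xi_2=0\ \text{ and }\ \partial_3\kappa=0\ &\Rightarrow\ \xi_3\,\kappa\,\partial_2\kappa<0\ .\label{eq:K2}
\end{align}
\end{lemma}

\begin{proof}
We have $\phi'=\pi\sin s$ and $\rho'=2\rho\,(2+\sin s)\sin s$.
Moreover $\sin s=0$ implies $\phi\equiv-\pi/4$ modulo $2\pi$.
If $d\kappa=0$, then $\sin\psi=\sin s=0$, so $\xi_2\kappa=e^s\rho\cos\phi>0$.

Since $\kappa$ is odd, it suffices to check \eqref{eq:K2} on the half axis $\theta=\pi/2$. There,
\[
\kappa=\rho\sin\phi\ ,\qquad \xi_3\partial_2\kappa=\rho\cos\phi\ ,\qquad
\xi_3\partial_3\kappa=\rho\sin s\,\big[2(2+\sin s)\sin\phi+\pi\cos\phi\big]\ .
\]
Whether it is $\sin s$ or the bracket that vanishes, we get $\sin\phi\cos\phi<0$.
\end{proof}

\begin{lemma}\label{lem:v}
There are smooth positive functions $v^0,v^1$ on $\RR^2\setminus\{0\}$, without critical points, such that $v^j(\Lambda y)=\Lambda^2v^j(y)$, $v^0$ is even, and the following holds.
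\begin{enumerate}
\item For $\lambda\in[0,1]$, the function $v=v^\lambda:=(1-\lambda)v^0+\lambda v^1$ satisfies, on $\Gamma_+\cup\Gamma_-$,
\begin{align}
v_s=0\ &\Rightarrow\ v_\psi\sin\phi<0\ ,\label{eq:H1}\\
\sin\phi=0\ &\Rightarrow\ v_s\,\phi'>0\ .\label{eq:H2}
\end{align}
\item Let $\ell(s)=(s-\pi/2)/(2\pi)$. The covector field $\nu=(1-\ell(s))\,dv^0+\ell(s)\,dv^1$ has degree $\pm1$ on the rectangle
$R=\{\pi/2<s<5\pi/2,\ |\psi|<\pi/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth nonincreasing function $\beta_0$ on $[-1,1]$, equal to $2\pi$ on $[-1,-0.99]$, to $\pi$ on $[-0.98,-1/2]$ and to $0$ on $[1/2,1]$.
Put $\beta(s)=\beta_0(\sin s)$. We claim that
\begin{equation}\label{eq:beta}
\sin\beta\ne0\ \Rightarrow\ \sin\beta\,\sin\phi<0\ ,\qquad
\sin\phi=0\ \Rightarrow\ \phi'\cos\beta>0\ .
\end{equation}
Note that $\sin\phi$ is positive when $-1/4<\cos s<3/4$, zero at the two end values, and negative otherwise.
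If $\sin\beta>0$, then $|\sin s|<1/2$, so $|\cos s|>3/4$.
If $\sin\beta<0$, then $\sin s<-0.98$, so $|\cos s|<1/4$.
If $\sin\phi=0$, then $1/2<|\sin s|<0.98$, so $\beta=0$ when $\phi'>0$ and $\beta=\pi$ when $\phi'<0$.
This proves \eqref{eq:beta}.

Use the coordinate $\zeta=s+2\mathrm i\psi$ in the cylinder $\mathbb C/4\pi\mathrm i\mathbb Z$, where $\Gamma_\pm=\{\operatorname{Im}\zeta=\pm\pi\}$.
A \emph{twist} with center $c$ and profile $\tau$ is the diffeomorphism
$\zeta\mapsto c+(\zeta-c)e^{-\mathrm i\tau(|\zeta-c|)}$ of the disc $|\zeta-c|\le\pi$.
We use two types:
\[
\begin{array}{lll}
\text{type I:}&\operatorname{Re}c\in-\pi/2+2\pi\mathbb Z\ ,&\tau(r)=\beta_0(-\cos r)\ ;\\[0.2em]
\text{type II:}&\operatorname{Re}c\in\pi/2+2\pi\mathbb Z\ ,&\tau(r)=\beta_0(\cos r)-2\pi\ .
\end{array}
\]
Both profiles are constant near $r=0$ and vanish near $r=\pi$.
Let $T^0$ consist of all the twists of type I centered on $\Gamma_+$ or $\Gamma_-$.
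Let $T^1$ consist of those of type I centered on $\Gamma_+$ and those of type II centered on $\Gamma_-$.
In each case the discs have disjoint interiors, so $T^j$, extended by the identity, is a diffeomorphism of the cylinder.
Set
\[
h^j=\operatorname{Re}T^j\ ,\qquad v^j=\exp(2h^j)\ .
\]
These functions have no critical points.
Both $T^j$ commute with $\zeta\mapsto\zeta+2\pi$, which gives the scaling law.
The map $T^0$ commutes with $\zeta\mapsto\zeta+2\pi\mathrm i$, so $v^0$ is even.

In a disc, with $\zeta-c=t+\mathrm i\eta$, we have
\begin{equation}\label{eq:h}
h^j=\operatorname{Re}c+t\cos\tau+\eta\sin\tau\ .
\end{equation}
On the diameter $\eta=0$ this gives $h^j_\psi=2\sin\tau$ and $h^j_s=\cos\tau-|t|\tau'\sin\tau$.
For both types, $\tau(|t|)\equiv\beta(s)$ modulo $2\pi$ there.
The diameters cover $\Gamma_\pm$, so on these curves every $v=v^\lambda$ satisfies
\begin{equation}\label{eq:signs}
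\operatorname{sign}v_\psi=\operatorname{sign}\sin\beta\ ,\qquad
\sin\beta=0\ \Rightarrow\ v_s\cos\beta>0\ .
\end{equation}
Together with \eqref{eq:beta}, this proves \eqref{eq:H1} and \eqref{eq:H2}.

It remains to count the turns of $\nu$ along $\partial R$.
At the four corners $\beta=0$, so $\nu$ is a positive multiple of $ds$.
On the sides $\psi=\pm\pi/2$, by \eqref{eq:signs}, the segment from $\nu$ to $\cos\beta\,ds+\sin\beta\,d\psi$ avoids $0$.
As $\beta$ is a periodic real function, these sides contribute nothing.
On the side $s=\pi/2$ we have $\nu=dv^0$, and $h^0=s$ nearby, so there is again no contribution.
On the side $s=5\pi/2$ we have $\nu=dv^1$.
This side runs from the center of a disc of type II to its boundary, and $h^1=s$ near its remaining part.
Along the radius, \eqref{eq:h} gives
\[
(h^1_s,\,h^1_\psi)=(\cos\tau,\ 2\sin\tau+2\eta\tau'\cos\tau)\ .
\]
Scaling the term $2\eta\tau'\cos\tau$ down to zero creates no zero and fixes the ends.
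Since $\tau$ goes from $-2\pi$ to $0$, this side contributes exactly one turn.
\end{proof}

\begin{proposition}\label{prop:clf}
For $n\ge3$, system \eqref{eq:model} has a CLF $V$ with the small control property such that $|\iota^+(V)|=|\iota^-(V)|=1$.
\end{proposition}

\begin{proof}
\emph{Step 1: the functions $U^\lambda$.}
Let $\hat\xi=(\xi_4,\dots,\xi_n)$, which is absent if $n=3$.
Let $\chi=\chi_0(\delta|\xi_1|/|y|)$, where $\chi_0$ is smooth, takes values in $[0,1]$, and equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$.
For $\lambda\in[0,1]$ and $0<\eps\le1$, set
\[
U^\lambda(\xi)=\big(\xi_1-\chi\,\kappa(y)\big)^2+\eps\,\chi\,v^\lambda(y)+|\hat\xi|^2\ .
\]
The sum of the first two terms is smooth and positive for $(\xi_1,y)\ne0$, and it is multiplied by $\Lambda^2$ when $\xi$ is multiplied by $\Lambda$.
Extending it by $0$, we obtain a $C^1$, proper, positive definite $U^\lambda$.
The function $U^0$ is even.

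We have $\kappa=O(|y|)$ and $v^\lambda=O(|y|^2)$, and $\xi_1\partial_1\chi$ is bounded independently of $\delta$.
Hence $\xi_1\partial_1U^\lambda=2\xi_1^2(1+O(\delta))$ in the cone $|y|\le\delta|\xi_1|$.
Fix $\delta$ so small that this is positive for $\xi_1\ne0$, and that $\delta|\kappa(y)|<|y|$ for $y\neq0$.
Outside the cone $\chi=1$.
So the nonzero critical points of $U^\lambda$ are exactly the points where
\begin{equation}\label{eq:crit}
y\ne0\ ,\qquad \xi_1=\kappa(y)\ ,\qquad dv^\lambda(y)=0\ ,\qquad\hat\xi=0\ .
\end{equation}
In particular $U^0$ and $U^1$ have none.

\emph{Step 2: for small $\eps$, every $U^\lambda$ satisfies \eqref{eq:C} on $\{\xi_1=0\}\setminus\{0\}$.}
If $m(\xi)\ge4$, then $\partial_mU^\lambda=2\xi_m\ne0$ and there is nothing to prove.
Suppose that \eqref{eq:C} fails along a sequence $\eps\to0$, always with $m=2$ or always with $m=3$.
By scaling we may assume $1\le|y|\le\Lambda$, and then that $y$ and $\lambda$ converge.
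Write $v=v^\lambda$.

If $m=2$, the failure means
\[
2\kappa\,d\kappa+\eps\,dv=0\ ,\qquad \xi_2\,\kappa\le0\ .
\]
At the limit point, $\kappa\,d\kappa=0$ and $\xi_2\kappa\le0$.
By \eqref{eq:K1}, $d\kappa\ne0$ there, so the point lies on $\Gamma_\pm$.
It follows that $2\kappa/\eps$ converges to a number $\mu$ with $dv=-\mu\,d\kappa$ and $\mu\,\xi_2\le0$.
On $\Gamma_\pm$ we have $d\kappa=\mp\rho\,d\psi$ and $\xi_2=\mp e^s\sin\phi$.
Thus $v_s=0$ and $v_\psi\sin\phi=-\rho e^{-s}\mu\,\xi_2\ge0$, contrary to \eqref{eq:H1}.

If $m=3$, the failure means
\[
\xi_2=0\ ,\qquad 2\kappa\,\partial_3\kappa+\eps\,\partial_3v=0\ ,\qquad
\xi_3\,(2\kappa\,\partial_2\kappa+\eps\,\partial_2v)\ge0\ .
\]
By \eqref{eq:K2}, the limit point has $\partial_3\kappa\ne0$, and so $\kappa=0$.
Again $2\kappa/\eps$ converges to some $\mu$, and now $\mu\,d\kappa+dv=k\,d\xi_2$ with $k\,\xi_3\ge0$.
The point lies on $\Gamma_\pm$ and has $\xi_2=0$, so $\sin\phi=0$, $\kappa_s=0$ and $(\xi_2)_s=-\phi'\xi_3$.
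Thus $v_s\phi'=-k\,\xi_3\,\phi'^2\le0$, contrary to \eqref{eq:H2}.

We fix such a small $\eps$. Then $U^0$ and $U^1$ satisfy \eqref{eq:C} at every $\xi\ne0$.

\emph{Step 3: small controls.}
Let $\Delta_t=\operatorname{diag}(t,t^2,\dots,t^n)$, and define $x=\Theta(\xi)$ by $x_i=|\xi|^{i-1}\xi_i$.
Then $\Theta(t\xi)=\Delta_t\Theta(\xi)$ for $t>0$, and $\Theta$ is an odd homeomorphism of $\RR^n$ and a diffeomorphism off the origin.
Put
\[
V^j=(U^j)^n\circ\Theta^{-1}\ ,\qquad j=0,1\ .
\]
Since $V^j(\Delta_\Lambda x)=\Lambda^{2n}V^j(x)$, these functions are $C^1$ at the origin too.
The map $\Theta$ preserves the signs of the coordinates and each subspace $\{\xi_1=\dots=\xi_{m-1}=0\}$.
At the nonzero points of this subspace, $dx_i=|\xi|^{i-1}d\xi_i$ for $i<m$.
So $\Theta$ preserves condition \eqref{eq:C}, and $V^0$ and $V^1$ are CLFs for \eqref{eq:model}.

Moreover $\Phi(\Delta_tx,\tilde w)=t\,\Delta_t\Phi(x,w)$ for $\tilde w_{ij}=t^{i+1-j}w_{ij}$ and $\tilde w_0=t^{n+1}w_0$.
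Bounded controls make $\dot V^j<0$ on the compact set $\Theta(\{1\le|\xi|\le\Lambda\})$.
All the exponents are positive, so taking $t=\Lambda^{-k}$ with $k\to\infty$ gives the small control property.

\emph{Step 4: the indices.}
Since $V^0$ is even, $\iota^\pm(V^0)=0$.
Let $N(\xi)=\max(\delta|\xi_1|,|y|,|\hat\xi|)$, and let
\[
D_j=\{N<e^{\pi/2+2\pi j}\}\ ,\qquad S=(D_1\setminus\overline{D_0})\cap\{\xi_1>0\}\ .
\]
On $\overline{D_1}\setminus D_0$ consider the covector field $\omega=(1-\lambda)\,dU^0+\lambda\,dU^1$, with $\lambda=\ell(\log N)$.
At each point it is the differential of one of the functions $U^\lambda$.
By Steps 1 and 2, it satisfies \eqref{eq:C} on $\partial D_0\cup\partial D_1\cup\partial S$.
Carry $\omega$ to the $x$ coordinates by $\Theta$.
A partition of unity gives a closed-loop field $F$ of \eqref{eq:model} with $\omega\cdot F<0$ on the image of that compact set.
On that image, $F$ is linearly homotopic to $-\omega$ without zeros. So (I2) yields
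\[
\iota^+(V^1)-\iota^+(V^0)=\deg(F,\Theta(S))=\pm\deg(\omega,S)\ .
\]
The zeros of $\omega$ are described by \eqref{eq:crit}, and $N=|y|=e^s$ near them.
In the coordinates $(\xi_1-\kappa,\,s,\,\psi,\,\hat\xi)$, the components of $\omega$ are there $\big(2(\xi_1-\kappa),\,\eps\nu,\,2\hat\xi\big)$.
The condition $\xi_1=\kappa>0$ means $|\psi|<\pi/2$.
Excision and the product formula give $\deg(\omega,S)=\pm\deg(\nu,R)=\pm1$.
By \eqref{eq:sum}, $V=V^1$ has the required properties.
\end{proof}

\subsection{The polynomial system}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be given by Proposition~\ref{prop:clf}.
By the Weierstrass approximation theorem, there is a polynomial map $W:\RR^n\to\RR^p$ with $dV\cdot\Phi(x,W(x))<0$ on the unit sphere.
Our system is
\begin{equation}\label{eq:final}
\dot x=\Phi\big(x,\ |x|^2W(x)+(1-|x|^2)\,u\big)\ .
\end{equation}
It is polynomial and affine in $u$, and its linearization is $\dot x_i=x_{i+1}$, $\dot x_n=u_0$.

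Off the unit sphere, \eqref{eq:final} has the same available velocities as \eqref{eq:model}.
On the sphere, $V$ decreases for every $u$.
Near the origin, small values of $w$ correspond to small values of $u$.
So $V$ is a CLF for \eqref{eq:final} with the small control property, and item 2 follows from the facts recalled in Section~\ref{sec:problem}.

Let $\alpha$ be as in item 3, with closed-loop field $F$.
Lemma~\ref{lem:lip} applies to $w=|x|^2W+(1-|x|^2)\alpha$, so $\iota^\pm(F,D_0)=0$ for a small ball $D_0$.
On the boundary of the unit ball $D_1$ we have $dV\cdot F<0$, so $\iota^\pm(F,D_1)=\iota^\pm(V)\ne0$.
By (I2), $F$ vanishes in each half of $D_1\setminus\overline{D_0}$.
\end{proof}

The two sets of equilibria have opposite total indices, so the ordinary degree does not detect them.
They cannot be cancelled, because the only point of the hyperplane $x_1=0$ that can be an equilibrium is the origin.
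Since they lie in the unit ball, even semiglobal stabilization by locally Lipschitz feedback is impossible.

\section{Some sufficient conditions}\label{sec:sufficient}

\subsection{Convex sublevel sets}

The twisted level sets above suggest that convexity should remove the obstruction.
For linear systems, a Minkowski sum of controlled invariant sets is controlled invariant (see \cite{BM}).
We use a nonlinear version of this fact.
The resulting feedback adds a linear correction to the global law evaluated at a reference point, in the spirit of \cite{TK}.
Here the reference point is a function of the state, so the feedback is static.

\begin{theorem}[Convex case]\label{thm:convex}
Let $(\AR,\BR)$ be stabilizable. The following are equivalent.
\begin{enumerate}
\item The problem of Section~\ref{sec:problem} has a solution for some stabilizing gain.
\item There is a $C^2$ CLF $V$ with the small control property whose sublevel sets $\{V\le c\}$ are convex for all small $c>0$.
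\item For every stabilizing gain $K_o$, the problem has a solution equal to $K_ox$ near the origin.
\end{enumerate}
If $V$ in item 2 is smooth, the solution in item 3 can be taken smooth.
\end{theorem}

\begin{proof}
The implication $3)\Rightarrow1)$ is clear.

$1)\Rightarrow2)$ This is contained in \cite[Theorem 1]{BSA}; we give a short argument for later use.
Let $V_o=x^\top Px$ be any strict quadratic Lyapunov function of $\AR+\BR K_o$.
It decreases strictly along the closed loop on some set $\{0<V_o\le d\}$.
Let $V_\infty$ be a smooth global Lyapunov function of the closed loop, and take $d_1>0$ with $\{V_\infty\le d_1\}\subset\{V_o<d\}$.
Let $\gamma_o$ be smooth, equal to the identity near $0$, with $\gamma_o'>0$ on $[0,d)$ and $\gamma_o'=0$ beyond.
Let $\gamma_\infty$ be smooth, unbounded, zero on $[0,d_1]$, with $\gamma_\infty'>0$ beyond.
Then $V=\gamma_o(V_o)+\gamma_\infty(V_\infty)$ is a proper strict Lyapunov function of the closed loop, equal to $x^\top Px$ near $0$.

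$2)\Rightarrow3)$ Write $f(x,u)=a(x)+b(x)u$, and let $\alpha_\infty$ be associated with $V$ as in Section~\ref{sec:problem}.
Choose linear coordinates in which $|x|^2$ is a strict Lyapunov function of $\AR+\BR K_o$.
Since $f$ is $C^1$, there are $\gamma,r_0>0$ such that
\begin{equation}\label{eq:incr}
e^\top\big[f(\xi+e,u+K_oe)-f(\xi,u)\big]\le-\gamma|e|^2\qquad\text{for }|\xi|,|u|,|e|\le r_0\ .
\end{equation}
Let $\Omega_c=\{V\le c\}$.
Fix $c_0$ such that $\Omega_c$ is convex for $c\le c_0$, and such that $|\xi|$, $|K_o\xi|$ and $|\alpha_\infty(\xi)|$ are at most $r_0$ on $\Omega_{c_0}$.
Let $M=\max_{\Omega_{c_0}}|\nabla V|$.
Take a smooth nonincreasing function $\eps(c)$ with $|\eps'|<1/M$, equal to a constant $\eps_0\in(0,r_0)$ near $0$ and to $0$ for $c\ge c_0/2$.
With $\nu=\nabla V/|\nabla V|$, set
\[
\Psi(\xi)=\xi+\eps(V(\xi))\,\nu(\xi)\ ,\qquad\xi\ne0\ .
\]

We claim that $\Psi$ is a diffeomorphism onto $\{|x|>\eps_0\}$.
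Let $\mathcal B$ be the closed unit ball and $C_c=\Omega_c+\eps(c)\mathcal B$.
For $c\le c_0$, convexity implies that $\Psi$ maps $\partial\Omega_c$ bijectively onto $\partial C_c$, the inverse being the nearest point projection.
For $c<\bar c\le c_0$ we have $\Omega_c+\frac{\bar c-c}{M}\mathcal B\subset\Omega_{\bar c}$, hence $C_c\subset\inte C_{\bar c}$.
The sets $C_c$ vary continuously from $\eps_0\mathcal B$ to $\Omega_{c_0}$, outside which $\Psi$ is the identity.
So $\Psi$ is bijective.
On the tangent space of $\partial\Omega_c$, $D\Psi$ is the identity plus a positive semidefinite operator of that space.
Also $\nu^\top D\Psi=(1+\eps'|\nabla V|)\,\nu^\top$, where the factor is positive.
This proves the claim.
It also shows that the gradient of $V\circ\Psi^{-1}$ at $\Psi(\xi)$ is a positive multiple of $\nu(\xi)$.

Choose $c_1>0$ so small that, on $\Omega_{c_1}$, we have $\eps(V)=\eps_0$, and $|f(\xi,u)|<\gamma\eps_0$ for all $u$ on the segment from $K_o\xi$ to $\alpha_\infty(\xi)$.
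Let $\bar u(\xi)$ be a smooth convex combination of these two laws, equal to $K_o\xi$ near $0$ and to $\alpha_\infty(\xi)$ outside $\Omega_{c_1}$.
Define $\alpha_o(x)=K_ox$ for $|x|\le\eps_0$, and otherwise
\[
\alpha_o(x)=\bar u(\xi)+K_o(x-\xi)\ ,\qquad\xi=\Psi^{-1}(x)\ .
\]
Then $\alpha_o(x)=K_ox$ on a ball of radius $\eps_1\in(\eps_0,r_0)$.
So $\alpha_o$ is $C^1$, and it is smooth if $V$ is.
For $x=\Psi(\xi)$, inequality \eqref{eq:incr} with $e=\eps\nu$ gives
\[
\nu(\xi)^\top f(x,\alpha_o(x))\le\nu(\xi)^\top f(\xi,\bar u(\xi))-\gamma\,\eps(V(\xi))<0\ ,
\]
the first inequality being trivial where $\eps=0$.
Thus $V\circ\Psi^{-1}$ decreases strictly, and every solution enters $\eps_1\mathcal B$.
There $|x|^2$ decays exponentially, by \eqref{eq:incr} with $\xi=0$ and $u=0$.
\end{proof}

A $C^2$ CLF with a positive definite Hessian at $0$ has convex small sublevel sets.
If it has the small control property, the matrix inequalities of \cite[Theorem 3]{BSA} are therefore not needed.
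For such a CLF this property is automatic when $\BR$ has full column rank.
Indeed, $L_bV$ is then a submersion at $0$, so each small $x$ is within $O(|L_bV(x)|)$ of a point where $L_bV=0$ and $L_aV\le0$.
Since $\nabla L_aV=O(|x|)$, we get $L_aV(x)\le C|x|\,|L_bV(x)|$.

\subsection{Planar systems}

In the plane, the hypersurface that carried the obstruction becomes a curve, and a feedback can turn this curve into a pair of trajectories.
This forces both half indices to vanish, and it also excludes periodic orbits.
Uniting results for second order \emph{linear} systems are given in \cite{AP,GBC}.

\begin{theorem}[Planar case]\label{thm:plane}
Let $n\le2$ and let Assumption~\ref{ass} hold.
For every stabilizing gain $K_o$ there is a smooth globally stabilizing feedback equal to $K_ox$ near the origin.
\end{theorem}

\begin{proof}
For $n=1$ the sublevel sets of a CLF are intervals, and Theorem~\ref{thm:convex} applies.
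Let $n=2$. Let $V$ be a smooth CLF with the small control property and $\alpha_\infty$ an associated feedback.
Let $V_o$ be a strict quadratic Lyapunov function of $\AR+\BR K_o$.
Denote by $F_o$ and $F_\infty$ the closed-loop fields of $K_ox$ and $\alpha_\infty$.
We start from
\begin{equation}\label{eq:interp}
F=\chi F_o+(1-\chi)F_\infty\ ,
\end{equation}
where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$.

If $\BR=0$, then $F=\AR x+o(|x|)$ uniformly in $\chi$.
So $V_o$ decreases strictly on a fixed sublevel set, and it suffices to take the support of $\chi$ inside that set.

Otherwise, we use a small sublevel set $\Omega=\{V\le c\}$.
It is a contractible compact surface, hence a smooth closed disc.
It is enough to change the feedback smoothly, away from the origin, so that:
\begin{itemize}
\item[(a)] $dV\cdot F<0$ outside $\inte\Omega$;
\item[(b)] some solution starting on $\partial\Omega$ converges to $0$;
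\item[(c)] $F$ vanishes only at $0$.
\end{itemize}
Indeed, solutions are bounded by (a).
If one of them does not converge to $0$, then (c) and the Poincar\'e--Bendixson theorem give a periodic orbit, which lies in $\inte\Omega$.
This orbit surrounds the only equilibrium, so it separates $0$ from $\partial\Omega$, contrary to (b).

\emph{The case $\operatorname{rank}\BR=2$.}
Take $\Omega$ so small that $b$ has rank $2$ near it. Every smooth field is then a closed-loop field there.
By Sard's theorem we may assume that a fixed ray from $0$ is transverse to $\partial\Omega$.
Let $I$ be the part of the ray up to its first point on $\partial\Omega$.
Take $\chi$ supported in $\inte\Omega$, and a small sublevel set $E$ of $V_o$ near which $\chi=1$.
Replace $F$ by $(1-\vartheta)F-\vartheta x$, where $\vartheta$ is a cutoff equal to $1$ on $I\setminus\inte E$.
If the support of $\vartheta$ is thin enough, transversality ensures that (a) holds and that $V_o$ still decreases on $E\setminus\{0\}$.
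So (b) holds too.
The field points inward on $\partial\Omega$ and on $\partial E$, and it does not vanish on $I\setminus\inte E$.
Its degree on the connected set $\inte\Omega\setminus(I\cup E)$ is thus $1-1=0$, and (D2) gives (c).

\emph{The case $\operatorname{rank}\BR=1$.}
After a linear change of inputs, the first column of $b$ is nonzero at $0$ and the others vanish there.
Take local coordinates in which the first column is $\partial/\partial x_2$.
The first input then assigns $\dot x_2$ freely, while
\[
\dot x_1=f(x)+g(x)w\ ,\qquad g(0)=0\ ,
\]
where $w$ collects the other inputs ($g=0$ if there are none).
By stabilizability, $\partial_2f(0)\ne0$ or $\partial_1f(0)<0$.
So there is a number $k$ with $\partial_1f(0)+k\,\partial_2f(0)<0$.
Then $\sigma=x_2-kx_1$ and $\tau=f(x)$ are local coordinates, and $x_1\tau<0$ on $\{\sigma=0\}\setminus\{0\}$.
We locate points by $(\sigma,\tau)$, but $F_1$ and $F_2$ still denote $\dot x_1$ and $\dot x_2$.

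Work in a square centered at $0$ on which $V_o$ decreases strictly along $F_o$, $g$ has a Lipschitz constant $L>0$, and the $w$ components of both feedbacks have norm at most $1/(4L)$.
Put $e(\sigma)=|g(\sigma,0)|/L$, so that $e(\sigma)\le|\sigma|$.
For every cutoff in \eqref{eq:interp} we have $|F_1-\tau|\le(e(\sigma)+|\tau|)/4$. Hence
\begin{equation}\label{eq:horn}
|\tau|>e(\sigma)/3\ \Rightarrow\ \tau F_1>0\ ,\qquad\qquad
|\tau|<e(\sigma)\ \Rightarrow\ g\ne0\ .
\end{equation}

Choose $\Omega$ inside the square, with $\partial\Omega$ transverse to $\{\sigma=0\}$.
Let $I$ be the component of $\Omega\cap\{\sigma=0\}$ through $0$. It is a chord of the disc $\Omega$.
Take $\eta>0$ with $[-2\eta,2\eta]^2\subset\inte\Omega$.
Pick $\sigma_+\in(0,\eta)$ and $\sigma_-\in(-\eta,0)$, with $e(\sigma_\pm)>0$ whenever this is possible.
For a small $\delta>0$, take $\chi$ equal to $1$ on $[\sigma_-,\sigma_+]\times[-\eta,\eta]$ and supported in $(\sigma_--\delta,\sigma_++\delta)\times(-2\eta,2\eta)$.
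A nonzero equilibrium must have $0<\chi<1$ and $|\tau|\le e(\sigma)/3$.
Its coordinate $\sigma$ therefore lies in $(\sigma_+,\sigma_++\delta)$ or in $(\sigma_--\delta,\sigma_-)$.

Let $E$ be a small sublevel set of $V_o$ inside $(\sigma_-,\sigma_+)\times(-\eta,\eta)$.
Replace $F_2$ by $(1-\vartheta)F_2+\vartheta kF_1$, where $\vartheta$ is a cutoff with thin support, equal to $1$ on $I\setminus\inte E$.
By \eqref{eq:horn}, $x_1F_1<0$ near that set.
So no equilibrium is created, and both arcs of $I\setminus\inte E$ become trajectories running from $\partial\Omega$ to $\partial E$.
As before, transversality gives (a) and the decrease of $V_o$ on $E\setminus\{0\}$, hence (b).

The set $\inte\Omega\setminus(I\cup E)$ consists of two curvilinear quadrilaterals, one on each side of $I$.
In each of them, $F$ enters through one side, leaves through the opposite one, and runs along the other two.
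In a chart onto a square, one component of $F$ is thus positive on the whole boundary, and the degree is zero.
So the equilibria with $\sigma>0$ have total degree zero, and so do those with $\sigma<0$.
We treat the first group; the second is handled in the same way.

Suppose $e(\sigma_+)>0$.
By \eqref{eq:horn}, for $\delta$ small, the rectangle $\{\sigma_+<\sigma<\sigma_++\delta,\ |\tau|<e(\sigma_+)/2\}$ contains all these equilibria, and $g\ne0$ on it.
So $b$ has rank $2$ there, and (D2) removes them by a change of feedback.

Otherwise $e$ vanishes on $(0,\eta)$, and $F_1$ has the sign of $\tau$ for $0<\sigma<\eta$.
On the segment $\{\tau=0,\ 0<\sigma<\eta\}$, the first components of $F_o$ and $F_\infty$ vanish.
Their second components are therefore nonzero, each of constant sign.
If the two signs differed, $F$ would have degree $\pm1$ on $(\sigma_+,\sigma_++\delta)\times(-\eta,\eta)$.
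So they agree, and $F$ has no equilibrium with $\sigma>0$.
This gives (c).
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:plane} show that Assumption~\ref{ass} guarantees a solution for all systems of dimension $n$ if and only if $n\le2$.

\section{Consequences for locally optimal control}\label{sec:optimal}

Let $(\AR,\BR)$ be stabilizable, let $Q$ and $R$ be positive definite, and let $P$ be the positive definite solution of
$P\AR+\AR^\top P-P\BR R^{-1}\BR^\top P+Q=0$.
Following \cite{BSA}, we say that the LQ controller has a \emph{globally inverse optimal extension} if
\begin{equation}\label{eq:hjb}
q+L_aV-\tfrac14L_bV\,r^{-1}L_bV^\top=0\qquad\text{on }\RR^n
\end{equation}
for some $V$, $q$ and $r$ of the following kind.
The function $V$ is $C^2$, proper and positive definite, with Hessian $2P$ at $0$.
The function $q$ is continuous and positive definite, with $q(x)=x^\top Qx+o(|x|^2)$.
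The matrix function $r$ is continuous and positive definite, with $r(0)=R$.
The extension is the feedback $u=-\frac12r^{-1}L_bV^\top$.

\begin{corollary}
Such an extension exists if and only if the equivalent conditions of Theorem~\ref{thm:convex} hold.
Under Assumption~\ref{ass} it exists for all $(Q,R)$ when $n\le2$.
For the systems of Theorem~\ref{thm:main} it exists for no $(Q,R)$.
\end{corollary}

\begin{proof}
A function $V$ as above is a CLF with the small control property and a positive definite Hessian.
This gives item 2 of Theorem~\ref{thm:convex}.
Conversely, apply item 3 with $K_o=-R^{-1}\BR^\top P$.
The proof of $1)\Rightarrow2)$ yields a smooth CLF equal to $x^\top Px$ near $0$.
By \cite[Theorem 2]{BSA} and its proof, every such CLF satisfies \eqref{eq:hjb} for some $q$ and $r$ of the required kind.
The last two assertions follow from Theorems~\ref{thm:plane} and~\ref{thm:main}.
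\end{proof}

\section{Conclusion}

For smooth input affine systems of dimension at most two, Assumption~\ref{ass} suffices to prescribe any stabilizing local gain.
From dimension three on it does not, even for polynomial systems with a controllable linearization.
What has to be added is exactly a $C^2$ CLF with the small control property and convex small sublevel sets.

Our counterexamples use inputs whose vector fields vanish at the origin, and their global stabilizers are not Lipschitz.
For $n\ge3$, we do not settle the case where $b$ has constant rank, nor the case where a smooth global stabilizer exists but is not locally exponentially stabilizing.
Related questions on the level sets of Lyapunov functions in $\RR^5$ are tied to the smooth topology of four-dimensional spheres \cite{Kvalheim,Jongeneel}, so these cases may call for other methods.

\end{document}
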